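# Accelerated Variance Reduction with All Mini-Batch Sizes at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance-reduced methods work with one mini-batch size, tuned to the machine at hand. We show that one size is not enough. Let a batch of $B$ gradients cost $\tau(B)$, for any nondecreasing subadditive $\tau$. For a sum of $n$ smooth convex functions with condition number $\kappa\ge n$, the optimal cost of reaching accuracy $\epsilon$ is $\sqrt\kappa\log(1/\epsilon)\sum_{B=1,4,16,\dots\le n}\tau(B)/\sqrt B$, up to a factor $O(\log n)$. A single method, which interleaves all batch sizes, attains this for every $\tau$ simultaneously. Methods limited to one batch size and full gradients can be polynomially slower. The same method determines, up to logarithms, the trade-off between communication rounds and parallel time for finite sums. It is also optimal up to logarithms on every network of unequal workers with shared data, even among asynchronous algorithms.

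## 1 Introduction

We study the composite finite-sum problem

$$\min_{x\in\mathbb R^d}\ f(x)=g(x)+h(x),\qquad g=\frac1n\sum_{i=1}^n g_i, \tag{1}$$

which includes regularized least squares and logistic regression. Our assumptions are those of Nitanda [1].

**Assumption 1.** *Every $g_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The average $g$ is $\mu$-strongly convex.*

**Assumption 3.** *The function $h$ is proper, closed and convex, with an available proximity operator.*

Let $x_*$ be the minimizer, $F(x)=f(x)-f(x_*)$ and $\kappa=L/\mu$. Given a starting point $x_0\in\operatorname{dom}h$, an output $\hat x$ is *$\epsilon$-accurate* if $\mathbb EF(\hat x)\le\epsilon F(x_0)$. We assume $n,\kappa\ge4$ and $\epsilon\le1/4$, and write $\Lambda=\log(1/\epsilon)$. A *query* returns $g_i(x)$ and $\nabla g_i(x)$ for a chosen pair $(i,x)$.

Accelerated proximal gradient descent (APG) [2] takes $O(\sqrt\kappa\Lambda)$ steps with batches of size $n$. Prox-SVRG [3, 4] takes $O(\kappa\Lambda)$ steps with batches of size one, plus $O(\Lambda)$ full gradients. Nitanda's Acc-Prox-SVRG [1] interpolates between them through the mini-batch size, with the aim of combining their advantages and running fast in parallel. Later methods [5, 6, 7] reach $O((n+\sqrt{n\kappa})\Lambda)$ queries, which is essentially optimal [8]. With a suitable batch size, this is possible in $O(\sqrt\kappa\Lambda)$ parallel steps [5, 6].

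These results settle the problem when the cost of a batch is an affine function of its size. In a distributed system it is not. A small batch stays on one processor, a larger one requires communication within a cluster, and a still larger one involves distant or slow workers.

We therefore allow a general cost. An algorithm makes a sequence of *calls*. A call of size $B$ consists of $B$ simultaneous queries and costs $\tau(B)$. We assume only that $\tau$ is positive, nondecreasing and subadditive; the last property holds because a batch can be split. Define

$$J=\lfloor\log_4\min\{n,\kappa\}\rfloor,\qquad B_\ell=4^\ell\ \ (0\le \ell<J),\qquad B_J=n,\qquad c_\ell=\tau(B_\ell)\frac{\sqrt\kappa}{2^\ell}. \tag{2}$$

We propose Multi-Scale Accelerated Prox-SVRG (MS-Acc-SVRG) and prove three results.

1. **Every batch cost.** The optimal cost is $\Lambda\sum_\ell c_\ell$ up to a factor $O(\log n)$. One schedule, which does not depend on $\tau$, is within $O(\log n)$ of optimal for all $\tau$.
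2. **Intermittent communication.** Suppose $M$ machines each make $K\le\min\{n,\kappa\}$ sequential queries per round. Then
$$O\Big(\Big(\sqrt{\kappa/K}+\frac{n+\sqrt{n\kappa}}{MK}\Big)\Lambda\Big) \tag{3}$$
rounds suffice. For $\kappa\ge n$ this is optimal up to a factor $\sqrt{\log 2M}$.
3. **Every network.** For arbitrary worker speeds and latencies, running the method from one well-chosen leader is optimal up to logarithmic factors at high accuracy.

The closest earlier work is by Lee, Lin, Ma and Yang [9]. They ask whether optimal parallel time and optimal communication can be achieved together, and show that they can for well-conditioned problems. For $\kappa\ge n$, their method DASVRG takes $\tilde O(\sqrt{M\kappa/n})$ rounds but gives a speedup of only $\sqrt M$. Mini-batch Katyusha [5] gives the full speedup $M\le\sqrt n$ but takes order $\sqrt\kappa\Lambda$ rounds. By (3), the full speedup needs only $O(M\sqrt{\kappa/n}\,\Lambda)$ rounds. Our lower bound shows that essentially this many are necessary, so the two optima are incompatible in general.

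Minimax rates under intermittent communication have been studied for stochastic oracles with bounded variance [10, 11] and under interpolation [12]. Optimal times on networks are known for bounded variance [13]. Those oracles do not allow the choice of a component. Optimal decentralized finite-sum methods [14] treat adversarially partitioned data, where order $\sqrt\kappa$ rounds are unavoidable. Wang, Wang and Srebro [15] combine shared mini-batches with local SVRG steps for stochastic least squares.

## 2 Multi-Scale Accelerated Prox-SVRG

The method has levels $\ell=0,\dots,J$. Level $\ell$ keeps two *anchors* $\tilde x_\ell,\tilde z_\ell$ and a vector $v_\ell$, and refreshes them $N_\ell$ times per stage. Its weight and batch size are

$$\pi_\ell=2^{-\ell-1},\quad b_\ell=4^{\ell+3}\quad(\ell<J),\qquad \pi_J=2^{-J},$$

so that $\sum_\ell\pi_\ell=1$. Let $y$ be the current search point, and put $a_0=y$ and $a_\ell=\tilde x_\ell$ for $\ell\ge1$. A refresh computes

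$$v_\ell=\nabla g_{I}(a_\ell)-\nabla g_{I}(a_{\ell+1})\quad(\ell<J),\qquad v_J=\nabla g(a_J). \tag{4}$$

Here $g_I$ is the average over a fresh sample $I$ of $b_\ell$ independent uniform indices. The search direction is $v=\sum_\ell v_\ell$. Figure 1 gives the method.

---

**Parameters:** powers of two $N_0\ge N_1\ge\dots\ge N_J\ge1$

**Set** $p_\ell=N_0/N_\ell$, $\ \theta=1/\sqrt\kappa$, $\ \eta=1/(2L\theta)$, $\ \hat x_1=x_0$

**For** $s=1,2,\dots$

- Set $\tilde x_\ell=\tilde z_\ell=\hat x_s$ for all $\ell$.
- **For** $t=1,\dots,N_0$
  - $\bar x=\sum_\ell\pi_\ell\tilde x_\ell,\quad \bar z=\sum_\ell\pi_\ell\tilde z_\ell,\quad y=(1-\theta)\bar x+\theta\bar z$
  - For each $\ell$ such that $p_\ell$ divides $t-1$, recompute $v_\ell$ by (4).
  - $z_t=\operatorname{prox}_{\eta h}\big(\bar z-\eta\sum_\ell v_\ell\big),\quad x_t=(1-\theta)\bar x+\theta z_t$
  - For each $\ell$ such that $p_\ell$ divides $t$, set $(\tilde x_\ell,\tilde z_\ell)$ to the average of the last $p_\ell$ pairs $(x_k,z_k)$.
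- $\hat x_{s+1}=\frac1{N_0}\sum_{t=1}^{N_0}x_t$

---

Figure 1: MS-Acc-SVRG

The inner step is APG in the form given by Tseng [16], with the previous iterate replaced by an average over all time scales. The method stores $O(\log n)$ vectors.

Several ingredients come from earlier work. The nested estimator (4) was introduced for nonconvex problems by Zhou, Xu and Gu [17]. Pulling the iterate towards a snapshot to cancel variance is the negative momentum of Katyusha [5]. Proximal centers that move at different speeds appear in gradient sliding [18, 19]. Here the two kinds of anchors work together at every scale: $\tilde z_\ell$ controls the effect of reusing a stale $v_\ell$, and $\tilde x_\ell$ pays for its variance.

## 3 Analysis

Fix an inner iteration $t$. All anchors below are those in use when $z_t$ is computed. Define

$$G(z)=L\theta^2\|z-x_*\|^2,\qquad \Psi(x,z)=(1-\theta)F(x)+G(z).$$

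The function $\Psi$ is convex and nonnegative. The analysis rests on one inequality, which holds for any choice of the refresh counts.

**Lemma 1.** *Under Assumptions 1–3,*

$$\theta\,\mathbb EF(x_t)+\mathbb E\Psi(x_t,z_t)\le\sum_{\ell=0}^J\pi_\ell\,\mathbb E\Psi(\tilde x_\ell,\tilde z_\ell). \tag{5}$$

We first bound the error of each level. Let

$$\hat g(x)=g(y)+\langle\nabla g(y),x-y\rangle,\qquad D_\ell=g(\tilde x_\ell)-\hat g(\tilde x_\ell)\ge0,$$

and for $\ell<J$ let $e_\ell=v_\ell-\nabla g(a_\ell)+\nabla g(a_{\ell+1})$. Then $v-\nabla g(y)=\sum_{\ell<J}e_\ell$.

**Lemma 2.** *For $\ell<J$,*

$$\mathbb E\langle e_\ell,x_*-\tilde z_\ell\rangle=0,\qquad \mathbb E\|e_\ell\|^2\le\frac{4L}{b_\ell}\mathbb E[D_\ell+D_{\ell+1}].$$

*Proof.* We have $p_0=1$, and $p_\ell$ divides $p_{\ell+1}$. Hence $a_\ell$, $a_{\ell+1}$ and $\tilde z_\ell$ were fixed before the current sample of level $\ell$ was drawn, and have not changed since. Given the history before that draw, $e_\ell$ has mean zero and second moment at most

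$$\frac1{b_\ell n}\sum_i\|\nabla g_i(a_\ell)-\nabla g_i(a_{\ell+1})\|^2. \tag{6}$$

This proves the first claim. By [2, Theorem 2.1.5], every point $a$ satisfies

$$\frac1n\sum_i\|\nabla g_i(a)-\nabla g_i(y)\|^2\le2L\big(g(a)-\hat g(a)\big).$$

So (6) is at most $4L(D_\ell+D_{\ell+1})/b_\ell$. This bound holds on every sample path, so it does not matter that $y$ may depend on the sample. Taking expectations gives the second claim. ∎

*Proof of Lemma 1.* Put $U=\sum_\ell\pi_\ell\|z_t-\tilde z_\ell\|^2$. Then $\|x_t-y\|^2=\theta^2\|z_t-\bar z\|^2\le\theta^2U$. Smoothness of $g$ and convexity of $\hat g+h$ give

$$f(x_t)\le(1-\theta)\sum_\ell\pi_\ell\big(f(\tilde x_\ell)-D_\ell\big)+\theta(\hat g+h)(z_t)+\frac{L\theta^2}2U. \tag{7}$$

The point $z_t$ minimizes the $2L\theta^2$-strongly convex function

$$\theta\langle v,z\rangle+\theta h(z)+L\theta^2\sum_\ell\pi_\ell\|z-\tilde z_\ell\|^2.$$

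Comparing with $x_*$ and using $\hat g\le g$, we obtain

$$\theta(\hat g+h)(z_t)\le\theta f(x_*)+\theta\sum_{\ell<J}\langle e_\ell,x_*-z_t\rangle+\sum_\ell\pi_\ell G(\tilde z_\ell)-G(z_t)-L\theta^2U. \tag{8}$$

We split each error at the anchor of its own level:

$$\theta\langle e_\ell,x_*-z_t\rangle\le\theta\langle e_\ell,x_*-\tilde z_\ell\rangle+\frac{L\theta^2\pi_\ell}2\|z_t-\tilde z_\ell\|^2+\frac{\|e_\ell\|^2}{2L\pi_\ell}. \tag{9}$$

When (7)–(9) are combined, the terms in $\|z_t-\tilde z_\ell\|^2$ have a nonpositive sum. By Lemma 2, the first term on the right of (9) has mean zero, and

$$\sum_{\ell<J}\frac{\mathbb E\|e_\ell\|^2}{2L\pi_\ell}\le\sum_{\ell<J}2^{-\ell-4}\,\mathbb E[D_\ell+D_{\ell+1}]\le\frac12\sum_{\ell=0}^J\pi_\ell\,\mathbb ED_\ell.$$

Since $\theta\le1/2$, the terms $-D_\ell$ in (7) absorb this sum. What remains is (5). ∎

**Theorem 1.** *Under Assumptions 1–3, every stage of MS-Acc-SVRG satisfies*

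$$\mathbb E[F(\hat x_{s+1})\mid\hat x_s]\le3\Big(\sum_{\ell=0}^J\frac{\sqrt{\kappa/4^\ell}}{N_\ell}\Big)F(\hat x_s). \tag{10}$$

The levels contribute additively to (10). Nesting one accelerated solver inside another would instead multiply their overheads.

*Proof.* Fix a level $\ell$. During its first $p_\ell$ iterations the anchors are $(\hat x_s,\hat x_s)$. During each later block of $p_\ell$ iterations they are the average of the preceding block. As $\Psi$ is convex and nonnegative, the sum of $\Psi(\tilde x_\ell,\tilde z_\ell)$ over the stage is at most

$$p_\ell\Psi(\hat x_s,\hat x_s)+\sum_t\Psi(x_t,z_t).$$

Summing (5) over $t$ therefore gives

$$\theta\sum_t\mathbb EF(x_t)\le\Psi(\hat x_s,\hat x_s)\sum_\ell\pi_\ell p_\ell.$$

By strong convexity, $\Psi(\hat x_s,\hat x_s)\le(1+2\kappa\theta^2)F(\hat x_s)=3F(\hat x_s)$. Divide by $\theta N_0$, and use the convexity of $F$ and $\pi_\ell\le2^{-\ell}$. ∎

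To choose a schedule, take positive weights with $\sum_\ell w_\ell\le1$ and $w_{\ell+1}\ge w_\ell/2$. Let $N_\ell$ be the least power of two that is at least $6\sqrt\kappa/(2^\ell w_\ell)$. These counts are nonincreasing, and by (10) each stage halves the expected error. A refresh of level $\ell$ costs at most $128\,\tau(B_\ell)$ by subadditivity. This proves the following.

**Corollary 1.** *MS-Acc-SVRG finds an $\epsilon$-accurate solution at cost $O(\Lambda\sum_\ell c_\ell/w_\ell)$. In particular:*

*(a) The default weights*
$$w_\ell=\frac12\Big(\frac1{J+1}+\frac1{(\ell+3)^2}+\frac1{(J-\ell+3)^2}\Big)$$
*give cost $O\big(\Lambda(c_J+J\sum_{\ell<J}c_\ell)\big)$ for every $\tau$ simultaneously.*

*(b) The tuned weights $w_\ell=\sqrt{c_\ell}/\sum_k\sqrt{c_k}$ give cost $O\big(\Lambda(\sum_\ell\sqrt{c_\ell})^2\big)$.*

The tuned weights are admissible because $c_{\ell+1}\ge c_\ell/2$. The default weights already give $O(\Lambda\sum_\ell c_\ell)$ for $\tau(B)=\lceil B/M\rceil$ and for $\tau(B)=B^a$ with fixed $a\ne1/2$. In those cases $c_\ell$ decays geometrically away from one or both ends.

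Table 1 compares these bounds with earlier work and with the lower bounds proved below.

Table 1: Cost for $\kappa\ge n$, omitting the factor $\Lambda$. The last row counts rounds, for $K\le n/M$.

| Model | One batch size and full gradients | MS-Acc-SVRG | Lower bound |
|---|---|---|---|
| $\tau=\lceil B/M\rceil$ | $\sqrt\kappa+\frac{\sqrt{n\kappa}}M$ [5, 6] | $\sqrt\kappa+\frac{\sqrt{n\kappa}}M$ | $\sqrt\kappa+\frac{\sqrt{n\kappa}}M$ |
| $\tau=\sqrt B$ | at least $n^{1/6}\sqrt\kappa$ | $\sqrt\kappa\log^2n$ | $\sqrt\kappa\log n$ |
| Intermittent | $\sqrt\kappa+\frac{\sqrt{n\kappa}}{MK}$ [5] or $\tilde O\big(\frac{\sqrt{n\kappa}}{\sqrt MK}\big)$ [9] | $\sqrt{\frac\kappa K}+\frac{\sqrt{n\kappa}}{MK}$ | $\sqrt{\frac\kappa{K\log2M}}+\frac{\sqrt{n\kappa}}{MK}$ |

## 4 Lower Bounds

Our lower bounds apply to randomized algorithms that choose indices, points and batch sizes adaptively. We make no linear span assumption. We require only that the number of queries have a bound $W$ that does not depend on the dimension. The hard problems have $h=0$ and $x_0=0$. Put

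$$\Lambda'=1+\frac{\Lambda}{\log(2+n/\kappa)}.$$

This is $\Theta(\Lambda)$ when $\kappa\ge n$. For $\kappa\ll n$, the denominator reflects a known speedup of SVRG [20].

**Theorem 2.** *For every cost $\tau$, any algorithm that is $\epsilon$-accurate on all problems satisfying Assumptions 1–3 has worst-case expected cost*

$$\Omega\Big(\Lambda\sum_{\ell<J}c_\ell+\Lambda'c_J\Big).$$

*Hence the default schedule is within a factor $O(\log n)$ of optimal for every $\tau$.*

We use Nesterov's chain [2], hide each link in a few components as in [9], and hide its directions by an insensitive zone as in [8]. We also allow different links to be hidden at different scales, which is needed for networks. The next two lemmas are proved in the Supplementary Material.

**Lemma 3.** *Let $r_1,\dots,r_H\in\{1,\dots,n\}$ satisfy*

$$\sum_{j=2}^H\log\Big(1+9\sqrt{\frac n{r_j\kappa}}\Big)\le\frac\Lambda{16}. \tag{11}$$

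*There is $\zeta>0$, independent of $d$, with the following property. Say that $x$ misses $u$ if $|\langle u,x\rangle|\le\zeta\|x\|$. For any orthonormal $u_1,\dots,u_H$ and index sets $S_j$ of sizes $r_j$, there are components*

$$g_i(x)=\|x\|^2+\sum_{j:\,i\in S_j}\psi_j(x)$$

*such that:*

*(a) Each $g_i$ is $1$-strongly convex and $\kappa$-smooth, and $F(0)>0$ does not depend on the $u_j$ or $S_j$.*

*(b) The link $\psi_j$ is determined by $u_1,\dots,u_j$. For $j\ge2$ it vanishes near every point that misses both $u_{j-1}$ and $u_j$.*

*(c) If $x$ misses $u_H$, then $F(x)>2\epsilon F(0)$.*

Draw the $u_j$ as uniformly random distinct coordinate vectors. Independently, draw each $S_j$ uniformly among the sets of size $r_j$.

As in [10], the *ancestors* of a query are the queries whose answers are available when it is chosen. This relation is transitive. We treat the output as a final query.

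Define an *ideal run* recursively. The *rank* $\lambda$ of a query is the largest link found by one of its ancestors, or zero if there is none. The query *finds* link $\lambda+1$ if $\lambda<H$ and its index lies in $S_{\lambda+1}$. It is answered with all links beyond $\lambda+1$ deleted. Let $\mathcal F_j$ be generated by the algorithm's random seed, all the directions, and $S_1,\dots,S_j$.

**Lemma 4.** *For sufficiently large $d$:*

*(a) With probability at least $7/8$, the real and ideal runs coincide, and $F(\hat x)\le2\epsilon F(0)$ only if the output has rank $H$.*

*(b) In the ideal run, the event that a given query finds link $j$ belongs to $\mathcal F_j$, and has probability at most $r_j/n$ given $\mathcal F_{j-1}$. For a sequence of calls, the same holds for the $k$th query of rank $j-1$.*

Call the event $F(\hat x)\le2\epsilon F(0)$ *success*. By Markov's inequality, an $\epsilon$-accurate algorithm succeeds with probability at least $1/2$.

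For $1\le B\le n$, the *chain at scale $B$* has $r_j=r=\lceil n/B\rceil$ for all $j$, and length

$$H(B)=\Big\lceil\frac{\Lambda}{16\log(1+9\sqrt{B/\kappa})}\Big\rceil\ge\frac{\Lambda}{144}\sqrt{\frac\kappa B}. \tag{12}$$

It satisfies (11), and $r/n\le2/B$.

*Proof of Theorem 2.* Let $k_1,k_2,\dots$ be the sizes of the calls, and put $Q(B)=\sum_t\min\{1,k_t/B\}$.

*One scale.* Consider the chain at scale $B$. Call link $j$ *cheap* if it is found by one of the first $\lfloor B/32\rfloor$ queries of rank $j-1$. By Lemma 4(b) this has probability at most $1/16$. So with probability at least $7/8$, fewer than half of the links are cheap.

All queries in a call have the same rank. If link $j$ is found and is not cheap, the calls of rank $j-1$ contribute at least $1/32$ to $Q(B)$. Lemma 4(a) and Markov's inequality now give

$$\mathbb P(\text{success})\le\frac14+\frac{64\,\mathbb EQ(B)}{H(B)}. \tag{13}$$

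In particular, on this family an $\epsilon$-accurate algorithm has

$$\mathbb EQ(B)\ge H(B)/256. \tag{14}$$

Monotonicity and subadditivity give $\tau(k)\ge\frac12\tau(n)\min\{1,k/n\}$. Taking $B=n$ in (14) yields cost $\Omega(\tau(n)H(n))=\Omega(\Lambda'c_J)$.

*All scales together.* The function $k\mapsto\inf_{B\in\mathbb N}(1+k/B)\tau(B)$ is concave and nondecreasing, and lies between $\tau$ and $2\tau$ on the positive integers. Give it the value zero at $0$, interpolate it linearly between $0,1,4,\dots,4^{J-1}$, and keep it constant afterwards. The result has the form

$$\tilde\tau(k)=\sum_{\ell<J}\beta_\ell\min\{1,k/4^\ell\},\qquad\beta_\ell\ge0.$$

Since $\tilde\tau\le2\tau$, the cost of a run is at least $\frac12\sum_\ell\beta_\ell Q(4^\ell)$. Also,

$$\sum_{k<J}\frac{\tau(4^k)}{2^k}\le\sum_{\ell<J}\beta_\ell\sum_{k\ge0}\frac{\min\{1,4^{k-\ell}\}}{2^k}\le3\sum_{\ell<J}\frac{\beta_\ell}{2^\ell}.$$

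By (12), $Z:=\sum_\ell\beta_\ell H(4^\ell)$ is therefore $\Omega(\Lambda\sum_{\ell<J}c_\ell)$.

Take the direct sum of independent chains at the scales $4^\ell$ with $\beta_\ell>0$, each on its own block of coordinates. The rescaling $g_i\mapsto a^2g_i(\cdot/a)$ preserves smoothness and strong convexity. Use it to give chain $\ell$ the share $\sigma_\ell=\beta_\ell H(4^\ell)/Z$ of $F(0)$. Accuracy implies

$$\sum_\ell\sigma_\ell\,\mathbb P(\text{success on chain }\ell)\ge\frac12.$$

Apply (13) to each chain, treating the others as part of the random seed. This gives $\sum_\ell\beta_\ell\mathbb EQ(4^\ell)\ge Z/256$, so the expected cost is at least $Z/512$. The larger of our two bounds is at least half their sum. ∎

The next corollary covers Acc-Prox-SVRG and its successors [5, 6, 7], however they are tuned.

**Corollary 2.** *Let $\tau(B)=\sqrt B$ and $\kappa\ge n$, and fix any $b$. An $\epsilon$-accurate algorithm whose calls all have size $b$ or $n$ has worst-case expected cost $\Omega(n^{1/6}\sqrt\kappa\Lambda)$. MS-Acc-SVRG has cost $O(\sqrt\kappa\Lambda\log^2n)$.*

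*Proof.* If $b\ge n^{1/3}$, the cost is at least $n^{1/6}Q(1)$. Otherwise it is at least $\sqrt n\,Q(n^{2/3})$. Apply (12) and (14) in each case. The upper bound is Corollary 1(a). ∎

## 5 Distributed Optimization

A distributed algorithm can do more than make a sequence of calls, because its workers can follow different trajectories at the same time. We show that this gains at most logarithmic factors. In this section every worker may query any component, and messages have unrestricted size.

### 5.1 Intermittent communication

There are $M$ machines and $R$ rounds. In a round, each machine makes $K$ sequential queries, after which all information is shared.

**Theorem 3.** *Let $K\le\min\{n,\kappa\}$. MS-Acc-SVRG is $\epsilon$-accurate within the number of rounds in (3). Every $\epsilon$-accurate algorithm needs*

$$R=\Omega\Big(\sqrt{\frac{\kappa}{K\log2M}}\;\Lambda+\frac{n+\sqrt{n\kappa}}{MK}\Lambda'\Big).$$

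*Proof.* For the upper bound, one leader runs Figure 1 and performs calls of size at most $K$ itself. For a call of size $B>K$, it ends the current round and shares the work, which takes $\lceil B/(MK)\rceil$ further rounds. The number of rounds is at most one plus twice the cost under

$$\tau(B)=\min\{1,B/K\}+B/(MK).$$

For $\ell<J$ we have $c_\ell=\sqrt\kappa\min\{2^{-\ell},2^\ell/K\}+\sqrt\kappa\,2^\ell/(MK)$. Also $c_J=O\big(\sqrt{\kappa/K}+(n+\sqrt{n\kappa})/(MK)\big)$. Summing the geometric series in Corollary 1(b) gives (3).

The second term of the lower bound follows from Theorem 2 with $\tau(B)=B$, since the algorithm makes $MKR$ queries. For the first, put $m=\min\{K,\log_2(2M)\}$ and use the chain at scale $K/m$, so that $Kr/n\le2m$.

In the ideal run, let $A$ and $A'$ be the largest links found before and after a given round. Put $Y=(A'-A-1)_+$. If $A=a$ and $Y\ge k\ge1$, then a single machine finds links $a+2,\dots,a+k+1$, in order, during the round. The event $\{A=a\}$ belongs to $\mathcal F_{a+1}$. Applying Lemma 4(b) $k$ times gives

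$$\mathbb P(Y\ge k)\le M\binom Kk\Big(\frac rn\Big)^k\le M\frac{(2m)^k}{k!}.$$

Thus $\mathbb E2^Y\le Me^{4m}$, and $\mathbb EY\le\log_2M+6m$ by Jensen's inequality. We also have $A'-A\le K$, so $\mathbb E[A'-A]\le7m$.

By Lemma 4(a), all links must be found with probability at least $3/8$. Hence $7mR\ge\frac38H(K/m)$, and (12) completes the proof. ∎

The parallel running time is $KR$. Theorem 3 therefore says that

$$\text{rounds}\times\text{time}=\Omega\big(\kappa\Lambda^2/\log2M\big).$$

MS-Acc-SVRG attains the product $O(\kappa\Lambda^2)$ all the way down to the running time of linear speedup. For $\kappa\ge n$ and $M\le\sqrt n$, that endpoint is $K\approx n/M^2$, with $O(M\sqrt{\kappa/n}\,\Lambda)$ rounds.

The upper bound does not require every machine to store all the data. The sampled indices are independent of the iterates, so they can be drawn in advance, as in [9]. Partition the data evenly and let the owners evaluate the large batches. The expected maximum load of a batch of size $B$ is $O(B/M+\log M)$. Rotate the leader each round, and give each leader advance copies of its small batches. If $K\ge\log M$, then (3) holds in expectation, and each machine stores at most $\lceil n/M\rceil+K\lceil R/M\rceil$ components.

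### 5.2 Arbitrary networks

Now worker $\alpha\in\{1,\dots,M\}$ needs time $s_\alpha>0$ per query. Information takes time $\delta(\alpha,\alpha')$ to travel between two workers, where $\delta$ is a pseudometric. Workers act asynchronously and must produce an output by a fixed time $T$. Define

$$V_\alpha(t)=\sum_{\alpha':\,\delta(\alpha,\alpha')\le t}\Big\lfloor\frac t{s_{\alpha'}}\Big\rfloor,\qquad \tau_\alpha(B)=\min\{t:V_\alpha(t)\ge B\},$$

$$T_*=\min_\alpha\ \max_{0\le\ell\le J}\ \tau_\alpha(B_\ell)\frac{\sqrt\kappa}{2^\ell}.$$

**Theorem 4.** *With the default schedule, MS-Acc-SVRG is $\epsilon$-accurate in time $O(T_*\Lambda\log^2n)$.*

*Conversely, let $P=\log(Mn\kappa\Lambda)$. There is an absolute constant $C$ such that, if $\Lambda\ge CP\log n\cdot\min\{1,\sqrt{n/\kappa}\}$, every $\epsilon$-accurate algorithm needs time*

$$\Omega\Big(\frac{T_*\Lambda}{P\log n}\Big).$$

The condition holds for all sufficiently small $\epsilon$. A chain at a single scale would not prove this theorem, because different parts of the network may be good at different scales. We interleave all scales in one chain.

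*Proof.* Each $V_\alpha$ is superadditive, so each $\tau_\alpha$ is subadditive. A leader $\alpha$ can complete a call of size $B$ in time $3\tau_\alpha(B)$. The upper bound follows from Corollary 1(a).

For the lower bound, we may assume $T\le T_*\Lambda$. Divide the time of worker $\alpha$ into slots of length $s_\alpha/2$, and allow one query per slot. A slot is an ancestor of another if its end precedes the other's start by at least the latency between their workers. Every real query contains a whole slot, so this fixed graph can simulate the algorithm. Since $T_*\le n\sqrt\kappa\,s_\alpha$ for every $\alpha$, there are $W\le2Mn\sqrt\kappa\Lambda$ slots.

Give link $j$ the size $r_j=\lceil n/B_\ell\rceil$, where $\ell\le J$ is the largest level such that $2^\ell$ divides $j$. The left side of (11) is at most

$$\sum_{\ell=0}^J\frac H{2^\ell}\log\big(1+9\sqrt{B_\ell/\kappa}\big)=O\Big(\frac{H\log n}{\sqrt\kappa}\Big).$$

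We can therefore take $H=\Theta(\sqrt\kappa\Lambda/\log n)$.

For each worker $\alpha$, fix a level $\ell(\alpha)$ that attains its maximum in the definition of $T_*$. Consider a slot of $\alpha$, and write $\ell=\ell(\alpha)$. Call a descendant slot *near* if it ends within time $\tau_\alpha(B_\ell)/3$ after this slot ends. The number of near slots is at most $V_\alpha(2\tau_\alpha(B_\ell)/3)<B_\ell$.

Fix also $k$ consecutive multiples of $2^\ell$ in $\{1,\dots,H\}$. Each of these links has $r_j/n\le2/B_\ell$. By Lemma 4(b), the probability that they are found in order along a path of near slots is at most

$$\frac{B_\ell^k}{k!}\Big(\frac2{B_\ell}\Big)^k=\frac{2^k}{k!}.$$

Choose $k=O(P)$ so that $WH2^k/k!\le1/8$. By a union bound and Lemma 4(a), with positive probability no such event occurs and all links are found. In that case there is a path of slots whose $j$th member finds link $j$, for $j=1,\dots,H$.

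Suppose the $j$th member belongs to worker $\alpha$, and put $\ell=\ell(\alpha)$. The next $k2^\ell$ links contain $k$ consecutive multiples of $2^\ell$. Passing them takes time at least

$$\frac{\tau_\alpha(B_\ell)}3\ge\frac{2^\ell T_*}{3\sqrt\kappa},$$

which is $T_*/(3k\sqrt\kappa)$ per link. Repeating this argument along the path gives

$$T\ge\frac{(H-k2^J)\,T_*}{3k\sqrt\kappa}.$$

The condition on $\Lambda$ ensures $H\ge2k2^J$, and the bound follows. ∎

## 6 Conclusion

APG and Prox-SVRG are best combined by using all the batch sizes between them, with size $B$ used about $\sqrt{\kappa/B}$ times per stage. This one rule is nearly optimal for every batch cost, for intermittent communication, and for every network of workers with shared data.

Logarithmic gaps remain. For $\tau(B)=\sqrt B$ and $\kappa\ge n$, the optimal cost lies between $\sqrt\kappa\Lambda\log n$ and $\sqrt\kappa\Lambda\log^2n$. Our lower bounds require high dimension, and our network model ignores bandwidth. We have not optimized the constants or tested the method numerically.

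# Supplementary Material

## A Proof of Lemma 3

Set $q_1=q_{H+1}=0$, and define

$$q_j=\Big(1+9\sqrt{\tfrac n{r_j\kappa}}\Big)^{-2}\ \ (2\le j\le H),\qquad \gamma_j=\frac{1-q_j}{2(1+q_j)},\qquad m_j=\gamma_j+\gamma_{j+1}.$$

Note that $m_1,m_H\ge1/2$. Write $\phi_j=\langle u_j,x\rangle/\sqrt{m_j}$ and $\nu(x)=\sqrt{1+\|x\|^2}$. For $j\ge2$ let

$$\omega_j=\sqrt{\frac{q_j}{1-q_j^2}}\Big(\frac{u_{j-1}}{\sqrt{m_{j-1}}}-\frac{u_j}{\sqrt{m_j}}\Big),\qquad\hat\omega_j=\frac{\omega_j}{\|\omega_j\|}.$$

The links are

$$\psi_1(x)=-\frac{2n}{r_1}\phi_1,\qquad \psi_j(x)=\frac n{r_j}\|\omega_j\|^2\big(|\langle\hat\omega_j,x\rangle|-2\zeta\nu(x)\big)_+^2\quad(j\ge2).$$

*Part (a).* Since $m_{j-1},m_j\ge\gamma_j$,

$$\frac n{r_j}\|\omega_j\|^2\le\frac n{r_j}\cdot\frac4{(q_j^{-1/2}-q_j^{1/2})^2}\le\frac{4\kappa}{81}.$$

Put $\chi=|\langle\hat\omega_j,x\rangle|-2\zeta\nu$. The function $\chi_+^2$ has a locally Lipschitz gradient. Where $\chi>0$, its Hessian is $2\nabla\chi\nabla\chi^\top-4\zeta\chi\nabla^2\nu$. We have $\chi\le\nu$ and $0\preceq\nabla^2\nu\preceq I/\nu$. So almost everywhere the Hessian lies between $-4\zeta I$ and $4\hat\omega_j\hat\omega_j^\top+16\zeta^2I$.

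The vectors $\hat\omega_j$ with indices of the same parity are orthonormal, so $\sum_j\hat\omega_j\hat\omega_j^\top\preceq2I$. Hence, almost everywhere,

$$\Big(2-\frac{16\kappa H\zeta}{81}\Big)I\preceq\nabla^2g_i\preceq\Big(2+\frac{4\kappa}{81}(8+16H\zeta^2)\Big)I.$$

For $\kappa\ge4$ and small $\zeta$, these bounds lie between $I$ and $\kappa I$. The average $f$ does not depend on the $S_j$, and changing the $u_j$ only rotates it. The inequality $F(0)\ge1$ is shown below.

*Part (b).* If $x$ misses $u_{j-1}$ and $u_j$, then $|\langle\hat\omega_j,x\rangle|\le\sqrt2\,\zeta\|x\|<2\zeta\nu(x)$.

*Part (c).* Let $f_0$ be the objective with $\zeta=0$, and let $x^\perp$ be the part of $x$ orthogonal to all the $u_j$. Comparing coefficients gives

$$f_0(x)+1=\|x^\perp\|^2+(\phi_1-1)^2+\sum_{j=2}^H\frac{(\phi_j-q_j\phi_{j-1})^2}{1-q_j^2}.$$

Thus $\min f_0=-1$. Since $f\le f_0$ and $f(0)=0$, we have $F(0)\ge1$.

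Let $\Delta_j=\phi_j-\prod_{k=2}^jq_k$. Then $\Delta_j=q_j\Delta_{j-1}+(\phi_j-q_j\phi_{j-1})$, and the Cauchy–Schwarz inequality gives

$$\Delta_j^2\le\Delta_{j-1}^2+\frac{(\phi_j-q_j\phi_{j-1})^2}{1-q_j^2}.$$

Therefore $\Delta_H^2\le f_0(x)+1$. By (11) and $\epsilon\le1/4$, we also have $\prod_{k=2}^Hq_k^2\ge\epsilon^{1/4}\ge2\sqrt2\,\epsilon$.

Suppose $F(x)\le2\epsilon F(0)$. Then $f(x)\le-1+2\epsilon<0$. As $f(x)\ge\|x\|^2-2\sqrt2\|x\|$, it follows that $\|x\|\le3$. On this ball, $f\to f_0$ as $\zeta\to0$, uniformly in $d$ and in the $u_j$. Hence $\Delta_H^2\le2\epsilon+o(1)$.

If $x$ misses $u_H$, then $|\phi_H|\le3\sqrt2\,\zeta$, so $\Delta_H^2\ge2\sqrt2\,\epsilon-o(1)$. For small $\zeta$ these two bounds are incompatible. ∎

## B Proof of Lemma 4

Let *run $j$* be the ideal run with $S_j$ replaced by the empty set. No query in it has rank $j$ or more. It is therefore determined by the seed and by $(u_k,S_k)_{k<j}$.

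By induction along the ancestor relation, a query has rank below $j$ in the ideal run exactly when none of its ancestors of rank $j-1$ in run $j$ has its index in $S_j$. In that case it has the same point, index and rank in both runs.

*Part (b).* By this description, whether a query finds link $j$ is determined by run $j$ and $S_j$. It can do so only if its index in run $j$ lies in $S_j$. That index is $\mathcal F_{j-1}$-measurable, so the conditional probability is at most $r_j/n$. For a sequence of calls, the queries of rank below $j$ form an initial segment of run $j$. The same argument therefore applies to the $k$th query of rank $j-1$.

*Part (a).* Run $j$ contains at most $W+1$ points, including the output. Each point misses all but at most $\zeta^{-2}$ coordinate vectors. Given the variables that determine run $j$, the direction $u_j$ is uniform over at least $d-H$ coordinate vectors.

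Take $d\ge H+8H(W+1)/\zeta^2$. With probability at least $7/8$, for every $j$, all queries of rank below $j$ miss $u_j$. On this event, Lemma 3(b) shows that every deleted link vanishes near the query point. The ideal answers are then the true answers, so the two runs coincide. If the output has rank below $H$, it misses $u_H$, and Lemma 3(c) gives $F(\hat x)>2\epsilon F(0)$. ∎
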